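# A Short Proof of a Corrected Oracle Property in Heteroscedastic Single Index Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christou and Akritas stated an oracle property for a two-step SCAD estimator in single index quantile regression. We show that its covariance formula is false under general heteroscedasticity, and we give a short, self-contained proof of a corrected theorem for the same estimator. The proof assumes a compact convex design of fixed dimension $d$, a link of smoothness $s>3d/2$, suitable bandwidths, and standard conditions on densities and kernels. Under an orthogonality condition, satisfied for example when the error law depends on the covariates only through the index, the original conclusion holds unchanged. Without that condition, sparsity and asymptotic normality hold with a corrected covariance if the preliminary quantile estimator is undersmoothed, which here requires $s>2d$.

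## 1 Introduction

Quantile regression describes features of a conditional distribution that the mean misses. A linear quantile model can be too rigid, while a fully nonparametric one is hard to estimate with several covariates. The single index model lies between them, and a penalty can remove irrelevant variables from the index.

Wu, Yu and Yu (2010) and Kong and Xia (2012) fit this model iteratively. Ma and He (2016) use profile optimization, and Alkenani and Yu (2013) use LASSO penalties. Christou and Akritas (2016, 2018) avoid iteration by smoothing preliminary, or *pilot*, quantile estimates along the index and adding a SCAD penalty. Their main theorem is an oracle property. We refer to their 2016 presentation as CA.

That theorem cannot be proved for general heteroscedastic errors. Section 3 gives a Gaussian family on which no estimator has the stated limit law. The formula omits a first-stage term of the kind studied by Newey (1994). We prove the theorem as stated when this term vanishes, and with the term included when the pilot is undersmoothed. CA leave their regularity conditions unspecified. Ours are listed in Section 2.2 and require a link of smoothness above $3d/2$, or above $2d$ for undersmoothing.

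Three observations keep the proof short.

1. The pilot errors enter linearly. Transposing the smoothing matrix bounds their interaction with the residual signs using only their maximum size.
2. The kernel approximations are needed only in $L^1$, where the index density cancels from the denominator. No trimming or lower bound on that density is required.
3. A fit along a wrong index is nearly constant on thin slabs where the true quantile varies. Counting points in these slabs localizes every global minimizer.

The positive results use only the central limit theorem and the inequalities of Hoeffding, Bernstein and Vapnik–Chervonenkis. They need no U-statistic theory, chaining, initial index estimator, or analysis of the population link at a wrong index. For comparison, the preprint of Kong and Xia (2012) combines an initial estimator, an imported uniform Bahadur representation and expansions of double sums. We did not have the full text of Christou and Akritas (2018), so our comparisons with their result refer to CA.

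## 2 Single Index Quantile Regression

### 2.1 The Estimator

Let $(Y_i,X_i)$, $i\le n$, be iid copies of $(Y,X)$, with $X\in\mathbb R^d$, $d\ge2$ fixed, and
$$Y=g(U)+\epsilon,\qquad U=\beta_1'X,\qquad P(\epsilon<0\mid X)=\tau\in(0,1).$$
For $b=(b_2,\dots,b_d)'$ write $b_1=(1,b')'$, and likewise $\beta_1=(1,\beta')'$. Put $A=\{j\ge2:\beta_j\ne0\}$, $S_0=\{1\}\cup A$ and $d^*=|S_0|$. Let $\tilde x$ denote the last $d-1$ coordinates of $x$, and $x^S$ the coordinates in $S$. The check loss is $\rho_\tau(t)=t\{\tau-I(t<0)\}$.

Given a set $S$ of $m$ coordinates, the pilot $\hat Q^S(x)$ is the first coordinate of a minimizer of
$$\theta\mapsto\sum_i\rho_\tau\Big(Y_i-\theta'\Pi\Big(\frac{X_i^S-x^S}{h_*}\Big)\Big)K^*\Big(\frac{X_i^S-x^S}{h_*}\Big).$$
Here $\Pi$ lists the monomials up to a fixed degree, beginning with $1$, and $h_*$ may depend on $m$. Define
$$\hat g^S(t\mid b)=\frac{\sum_j\hat Q^S(X_j)K\{(t-b_1'X_j)/h\}}{\sum_jK\{(t-b_1'X_j)/h\}}$$
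and the criterion
$$\frac1n\sum_i\rho_\tau\{Y_i-\hat g^S(b_1'X_i\mid b)\}+\sum_{j=2}^dp_\lambda(|b_j|),\qquad b\in\Theta. \tag{1}$$
The set $\Theta$ is compact and has $\beta$ in its interior. The SCAD penalty $p_\lambda$ of Fan and Li (2001) is continuous and nondecreasing. It equals $\lambda t$ on $[0,\lambda]$ and $(a_0+1)\lambda^2/2$ on $[a_0\lambda,\infty)$, for a fixed $a_0>2$.

- **Step 1.** Minimize (1) with $S=\{1,\dots,d\}$ and $\lambda=\lambda_1$. Let $\hat A$ be the support of the minimizer.
- **Step 2.** Minimize (1) with $S=\{1\}\cup\hat A$ and $\lambda=\lambda_2$. Call the pilot $\hat Q^{VS}$ and the minimizer $\hat\beta^{SCAD}$.

All minimizers are global, and ties may be broken in any measurable way.

### 2.2 Main Results

Write $x_n\ll y_n$ if $x_n/y_n=O(n^{-c})$ for some $c>0$.

- **(A1)** $X$ has a positive Lipschitz density on a compact convex support $\mathcal X$. The density of $X^{S_0}$ is bounded away from zero on its support.
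- **(A2)** The conditional density $f_{\epsilon|X}(t\mid x)$ is bounded and Lipschitz on $\mathbb R\times\mathcal X$, and $f(x):=f_{\epsilon|X}(0\mid x)>0$.
- **(A3)** On the range of $U$, $g$ is nonconstant and Hölder smooth of order $s\ge2$. The degree of $\Pi$ is at least $\lceil s\rceil-1$.
- **(A4)** $K$ is a symmetric $C^2$ density, $K(0)>0$, and $K,K',K''$ decay at least exponentially. $K^*$ is nonnegative, bounded, compactly supported, and bounded away from zero near the origin.
- **(A5)** The bandwidths are deterministic and $h^2\ll n^{-1/2}$. For $m=d$ and $m=d^*$,
$$a:=h_*^s+(nh_*^m)^{-1/2}\ll h^{3/2}.$$

Any positive Lipschitz density on a box satisfies (A1). With CA's bandwidth $h_*\asymp(\log n/n)^{1/(2s+m)}$, condition (A5) holds for $h\asymp n^{-\gamma}$ with $1/4<\gamma<2s/\{3(2s+d)\}$. This range is nonempty exactly when $s>3d/2$.

Define
$$D=g'(U)\{\tilde X-E(\tilde X\mid U)\},\qquad \kappa(U)=E\{f(X)D\mid U\},\qquad \bar f_S=E\{f(X)\mid X^S\},$$
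and, with $D^\dagger=D-\kappa(U)/\bar f_{S_0}$,
$$V=E\{f(X)DD'\},\qquad\Sigma=E(DD'),\qquad\Sigma^\dagger=E(D^\dagger D^{\dagger\prime}).$$
The subscript $11$ denotes the $A\times A$ block, so $V_{11}$ and $\Sigma_{11}$ are CA's matrices. We need **one** of the following.

- **(B1) Orthogonality:** $\kappa(U)=0$ almost surely.
- **(B2) Undersmoothing:** $h_*^s\ll n^{-1/2}$ for $m=d$ and $m=d^*$.

Condition (B1) holds whenever $f(X)$ is a function of $U$. Conditions (A5) and (B2) can be met together when $s>2d$.

In the next four statements, assume (A1)–(A5), either (B1) or (B2), $\lambda_1\to0$ and $\sqrt n\,\lambda_1\to\infty$. We read the condition displayed as $\sqrt{n\lambda_1}\to\infty$ in CA in this way, matching their condition on $\lambda_2$.

**Theorem 1 (Model Selection Consistency).** $P(\hat A=A)\to1$.

**Proposition 1.** $\max_i|\hat Q^{VS}(X_i)-g(U_i)|=O_p\big(h_*^s+\{\log n/(nh_*^{d^*})\}^{1/2}\big)$.

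**Proposition 2.** If $\lambda_2\to0$, then $\hat\beta^{SCAD}-\beta=O_p(n^{-1/2})$.

**Theorem 2 (Oracle Property).** If $\lambda_2\to0$ and $\sqrt n\,\lambda_2\to\infty$, then:

1. *Sparsity.* With probability tending to one, $\hat\beta_j^{SCAD}=0$ for all $j\notin A$.
2. *Asymptotic normality.*
$$\sqrt n(\hat\beta_A^{SCAD}-\beta_A)\xrightarrow{d}N\big(0,\ \tau(1-\tau)V_{11}^{-1}\Sigma_{11}^\dagger V_{11}^{-1}\big).$$

Under (B1) we have $\Sigma^\dagger=\Sigma$, and this is exactly CA's conclusion. The proofs are in the Appendix.

## 3 A Numerical Counterexample

Let $\tau=1/2$, let $X=(R,T,T^*)'$ be uniform on $[-1,1]^3$, and let $Z$ be an independent standard normal variable. Set
$$Y=\alpha+R+\theta T+e^{-2T}Z,\qquad\alpha\in\mathbb R,\quad\theta>0. \tag{2}$$
Here $\beta=(\theta,0)'$, the link is linear, and $f(X)=e^{2T}/\sqrt{2\pi}$. The distributional conditions in (A1)–(A3) hold for every $s$. Let $\sigma^2(\theta)=\Sigma_{11}/(4V_{11}^2)$ be CA's variance.

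**Theorem 3.** For every sufficiently small $\theta_0>0$, no estimator sequence in model (2) satisfies $\sqrt n(\hat\theta-\theta)\xrightarrow{d}N(0,\sigma^2(\theta))$ for all $(\alpha,\theta)\in\mathbb R\times(0,\theta_0)$.

*Proof.* We use the almost everywhere convolution theorem (van der Vaart, 1998, Theorem 8.9). It applies to a model on an open parameter set that is differentiable in quadratic mean with nonsingular information. If a centred, $\sqrt n$-scaled estimator of a coordinate has a limit law at every parameter, then the limiting variance is at least the information bound at Lebesgue almost every parameter.

Model (2) is a Gaussian linear model with information $E\{e^{4T}(1,T)'(1,T)\}$. The bound for $\theta$ is $1/\min_cE\{e^{4T}(T-c)^2\}$. Since
$$E\{e^{4T}(T-1)^2\}\le\frac{e^4}{2}\int_0^\infty y^2e^{-4y}\,dy=\frac{e^4}{64},$$
the bound is at least $64e^{-4}>1.17$.

When $|U|<1-\theta$, the conditional law of $T$ given $U=R+\theta T$ is uniform on $[-1,1]$, so $D=T$. This event has probability tending to one as $\theta\downarrow0$, and $|D|\le2$ always. Using $ET^2=1/3$ and $E(T^2e^{2T})=(e^2-5e^{-2})/8$, we obtain
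$$\lim_{\theta\downarrow0}\sigma^2(\theta)=\frac{32\pi}{3(e^2-5e^{-2})^2}<0.75.$$
The stated variance is therefore below the bound on an open set. ∎

No choice of kernels, bandwidths or penalties can restore the original formula on this family.

## 4 Conclusions

- Under (A1)–(A5) and orthogonality, CA's oracle property holds as stated. Their pilot bandwidth is allowed when $s>3d/2$.
- Under general heteroscedasticity their covariance formula is false. Under (A1)–(A5) and undersmoothing, $\Sigma^\dagger$ replaces $\Sigma$.
- Our assumptions exclude unbounded covariates and the local linear pilot, since they force $s>3d/2$. We claim no limit law when both (B1) and (B2) fail.

## Appendix: Proofs

### A.1 Notation and tools

Fix $S=\{1,\dots,d\}$ or $S=S_0$, and put $m=|S|$ and $\delta=b-\beta$. The constants $c,C>0$ may change from line to line. Since $a\ge cn^{-s/(2s+m)}$, condition (A5) gives
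$$h^2\ll n^{-1/2}\ll a\ll h^{3/2}. \tag{3}$$
All rate comparisons below follow from (3). In particular, $(nh)^{-1/2}\ll h$, and each of $ah^{1/2}$, $a^2/h$, $a^{3/2}$ is $\ll n^{-1/2}$.

Random inequalities are asserted with probability tending to one, simultaneously in all free indices and parameters. Write $x\lesssim y$, or $x=\tilde O(y)$, if $|x|\le(\log n)^Cy$ in this sense. For arrays $y=(y_i)_{i\le n}$, products are coordinatewise, $\mathbb E_ny=n^{-1}\sum_iy_i$, $\|y\|_1=\mathbb E_n|y|$ and $\|y\|_\infty=\max_i|y_i|$. The *design* is $(X_1,\dots,X_n)$.

Put $q_i=g(U_i)$, $e_i=\hat Q^S(X_i)-q_i$, $f_i=f(X_i)$, and
$$\psi_i=\tau-I(\epsilon_i<0),\qquad\xi_i(t)=I(\epsilon_i<t)-I(\epsilon_i<0).$$
The identity of Knight (1998) reads
$$\rho_\tau(\epsilon_i-t)-\rho_\tau(\epsilon_i)=-t\psi_i+\int_0^t\xi_i, \tag{4}$$
and the integral is nonnegative.

Besides Bernstein's inequality we use two standard facts.

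**(VC)** For all $B$ in a fixed Vapnik–Chervonenkis class, the number $\#B$ of observations in $B$ satisfies
$$\tfrac12nP(B)-C\log n\le\#B\le2nP(B)+C\log n.$$
This follows from the relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Our sets are defined by a bounded number of linear or quadratic inequalities.

**(H)** Suppose that, conditionally on some σ-field, the $\zeta_i$ are independent, centred and uniformly bounded, and the $c_i(b)$ are nonrandom and $n^C$-Lipschitz on $\Theta$. Then
$$\sum_i\zeta_ic_i(b)\lesssim\Big\{\sum_ic_i(b)^2\Big\}^{1/2}+n^{-1},$$
simultaneously for polynomially many such families. This is Hoeffding's inequality with a union bound over a grid of polynomial size.

**Lemma 1.** Let $w\in[-1,1]^n$ and a subspace $\mathcal E\subset\mathbb R^n$ of dimension at most $k$, where $k\ge1$, depend only on the design. With probability at least $1-Cn^{-2}$, every $v\in\mathcal E$ with $\|v\|_\infty\le1$ satisfies
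$$\Big|\sum_iw_i\{\xi_i(v_i)-f_iv_i\}\Big|\le C\Big\{\sum_i|w_i|v_i^2+\Big(k\log n\sum_i|w_iv_i|\Big)^{1/2}+k\log n\Big\}.$$

*Proof.* By splitting $w$, assume $w\ge0$. Given the design, $\xi_i(t)$ has mean $f_it+O(t^2)$ and variance at most $C|t|$. The sup-norm unit ball of $\mathcal E$ has a $1/n$-net of size at most $(3n)^k$. Bernstein's inequality and a union bound give the claim at $y\pm n^{-1}\mathbf 1$ for all net points $y$. Each $v$ lies between such a pair, and $\xi_i$ is nondecreasing. Moving from $v$ to either end changes $\sum w_if_iv_i$, $\sum w_iv_i^2$ and $\sum w_i|v_i|$ by $O(1)$. ∎

### A.2 The pilot

The next lemma is a Bahadur representation of the type in Chaudhuri (1991) and Guerre and Sabbah (2012). We need it up to the boundary, and prove it by the usual convexity argument (see Pollard, 1991).

Let $n_*=nh_*^m$. Write $K_{ji}^*$ and $\Pi_{ji}$ for the values of $K^*$ and $\Pi$ at $(X_i^S-X_j^S)/h_*$. Put $J_j=n_*^{-1}\sum_iK_{ji}^*f_i\Pi_{ji}\Pi_{ji}'$, and let $M_{ji}$ be the first coordinate of $n_*^{-1}K_{ji}^*J_j^{-1}\Pi_{ji}$.

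**Lemma 2.** We have $J_j\ge cI$ for all $j$, and
$$\|e\|_\infty\le C\{h_*^s+(\log n/n_*)^{1/2}\}\lesssim a,\qquad\|e-M\psi\|_\infty\lesssim h_*^s+a^{3/2}.$$

*Proof.* By convexity of the support, its intersection with a ball of radius $ch_*$ about any of its points contains a ball of radius $c'h_*$. So the population version of $J_j$ is uniformly positive definite. Bernstein's inequality then gives $J_j\ge cI$. It also shows that each window contains at most $Cn_*$ points, and that $\eta_j=n_*^{-1}\sum_iK_{ji}^*\Pi_{ji}\psi_i$ has norm at most $C(\log n/n_*)^{1/2}$.

Write the local coefficient vector as the scaled Taylor coefficients of $g(\beta_1'x)$ at $X_j$, plus $t$. On the window, the Taylor polynomial exceeds $q_i$ by $\varrho_i=O(h_*^s)$. The local objective divided by $n_*$ is convex, with subgradient
$$n_*^{-1}\sum_iK_{ji}^*\Pi_{ji}\{\xi_i(\varrho_i+\Pi_{ji}'t)-\psi_i\}.$$
Apply Lemma 1 to the span of $\varrho$ and the monomials, all set to zero off the window. Since $n_*^{-1}\le a^2$, for $|t|\le a\log n$ this subgradient differs from $J_jt-\eta_j$ by at most $\omega=Ch_*^s+a^{3/2}(\log n)^C$.

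The subgradient therefore points strictly outward on a sphere of radius $C\omega$ about $J_j^{-1}\eta_j$, and this sphere lies in $|t|\le a\log n$. Every minimizer is inside the sphere. Take first coordinates. ∎

### A.3 The smoothing matrix

Define
$$z_{ij}=b_1'(X_i-X_j)/h,\qquad N_i=\sum_jK(z_{ij}),\qquad W_{ij}(b)=K(z_{ij})/N_i.$$
The fitted values in (1) are $q+v(b)$, where
$$v(b)=u(b)+W(b)e,\qquad u(b)=W(b)q-q.$$
The array $u(b)$ depends only on the design. Let $\partial$ denote differentiation in $b$.

**Lemma 3.** The column sums of $W(b)$ are at most $C$, and
$$\sum_j|W_{ij}-W_{lj}|\lesssim|z_{il}|\qquad\text{if }|z_{il}|\le1, \tag{5}$$
$$\|\partial^ku(b)\|_\infty\lesssim(h+|\delta|)h^{-k},\qquad\|\partial^kW(b)e\|_\infty\lesssim ah^{-k}\qquad(k=0,1,2), \tag{6}$$
$$\mathbb E_n[\psi\,\partial^kW(b)e]\lesssim ah^{-k}(nh)^{-1/2}\ll h^{1-k}n^{-1/2}\qquad(k=0,1). \tag{7}$$

*Proof.* Choose $r>0$ with $K\ge c$ on $[-r,r]$, and cut the line into cells of length $rh$. If $b_1'X_i$ lies in a cell containing $\nu$ observations, then $N_i\ge c\nu$. Thus each cell contributes at most $C$ to $\sum_i1/N_i$. This gives $\sum_i1/N_i\le C/h$ and, by the decay of $K$, the bound on column sums.

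Let $B_\Lambda=\{x:|b_1'(x-X_i)|\le\Lambda rh\}$. Contraction towards $X_i$ by the factor $1/\Lambda$ maps $B_\Lambda\cap\mathcal X$ into $B_1\cap\mathcal X$. Hence $P(B_\Lambda)\le C\Lambda^dP(B_1)$. For $\Lambda=C\log n$, (VC) gives $\#B_\Lambda\lesssim1+\#B_1\le CN_i$, because $X_i\in B_1$. Consequently, for every fixed $c>0$,
$$\sum_je^{-c|z_{ij}|}\lesssim N_i. \tag{8}$$

The left side of (5) is at most $2\sum_j|K(z_{ij})-K(z_{lj})|/N_i$, so (8) proves (5). The quotient rule and (8) give $\partial^kW_{ij}\lesssim h^{-k}e^{-c|z_{ij}|}/N_i$. Since $u_i=\sum_jW_{ij}(q_j-q_i)$ and $|q_j-q_i|\le C(h|z_{ij}|+|\delta|)$, we obtain (6).

For (7), sum over $i$ first. By (H) and Cauchy–Schwarz,
$$|\mathbb E_n[\psi\,\partial^kWe]|\le\frac{\|e\|_\infty}{n}\sum_j\Big|\sum_i\psi_i\partial^kW_{ij}\Big|\lesssim ah^{-k}\Big(\frac1n\sum_i\frac1{N_i}\Big)^{1/2}\le Cah^{-k}(nh)^{-1/2}.$$
The Lipschitz requirement of (H) holds because $N_i\ge K(0)$. The dependence of $e$ on $\psi$ plays no role. ∎

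Put $G=\partial u(\beta)$. The approximation of $G$ by $D$ is familiar from Ichimura (1993). We need it only in $L^1$.

**Lemma 4.** $\|u(\beta)\|_1\lesssim h^2$ and $\|G-D\|_1\lesssim h$.

*Proof.* Take $b=\beta$. Let $\pi_X$ be the density of $X$, extended by zero, and let $\pi$ be the density of $U$. For Lipschitz $\varphi$ set
$$\pi_\varphi(t)=\int(\varphi\pi_X)(t-\beta'\tilde x,\tilde x)\,d\tilde x=\pi(t)E\{\varphi(X)\mid U=t\}.$$
This function is bounded. Along every line, $\varphi\pi_X$ is Lipschitz apart from at most two bounded jumps. Hence $\int|\pi_\varphi(t+y)-\pi_\varphi(t)|\,dt\le C|y|$.

For bounded $H$ with exponential decay, let $T_i(H,\varphi)=(nh)^{-1}\sum_jH(z_{ij})\varphi(X_j)$. Given $X_i$, its mean is $\int H(z)\pi_\varphi(U_i-hz)\,dz+O(1/(nh))$ and its variance is $O(1/(nh))$. Integrating over $U_i$ cancels the denominator in
$$E\,\frac{|T_i(H,\varphi)-\pi_\varphi(U_i)\int H|}{\pi(U_i)}\le C\{h+(nh)^{-1/2}\}\le Ch.$$
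The ratio $R_i=T_i(H,\varphi)/T_i(K,1)$ is $\tilde O(1)$ by (8). With $\pi$ and $\pi_\varphi$ evaluated at $U_i$,
$$R_i-\frac{\pi_\varphi}{\pi}\int H=\frac{T_i(H,\varphi)-\pi_\varphi\int H}{\pi}-R_i\,\frac{T_i(K,1)-\pi}{\pi}.$$
Markov's inequality now gives
$$\frac1n\sum_i\Big|\frac{\sum_jH(z_{ij})\varphi(X_j)}{N_i}-E\{\varphi(X)\mid U=U_i\}\int H\Big|\lesssim h. \tag{9}$$

Since $q_j-q_i=-hz_{ij}g'(U_i)+O(h^2z_{ij}^2)$, we have
$$u_i=-hg'(U_i)\sum_j\frac{z_{ij}K(z_{ij})}{N_i}+\tilde O(h^2)$$
and
$$\begin{aligned}G_i&=\sum_j\frac{K'(z_{ij})(\tilde X_i-\tilde X_j)}{hN_i}(q_j-q_i-u_i)\\&=g'(U_i)\sum_j\frac{-z_{ij}K'(z_{ij})(\tilde X_i-\tilde X_j)}{N_i}+\tilde O(h+|u_i|/h).\end{aligned}$$
Apply (9), using $\int zK(z)\,dz=0$ and $\int-zK'(z)\,dz=1$. ∎

Set $r_n=ah^{-1/2}$, so that $(nh)^{-1/2}\ll r_n\ll h$ and $ha\ll r_n^2$. For $|\delta|\le r_n$, (6) gives $|v(b)|\le\bar v:=|u(\beta)|+(a+|\delta|)(\log n)^C\mathbf 1$. Hence $|\xi(v(b))|\le\xi(\bar v)-\xi(-\bar v)$. Lemma 4, and Lemma 1 on the span of $|u(\beta)|$ and $\mathbf 1$, yield
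$$\|v(b)\|_\infty\lesssim h,\qquad\|v(b)\|_1+\|\xi(v(b))\|_1\lesssim a+|\delta|\qquad(|\delta|\le r_n). \tag{10}$$

### A.4 The loss

Up to a term free of $b$, the unpenalized part of (1) is
$$L(b)=\mathbb E_n[\rho_\tau(\epsilon-v(b))-\rho_\tau(\epsilon)].$$

**Lemma 5.** $L(b)-L(\beta)\ge c|\delta|^2$ for all $b\in\Theta$ with $|\delta|\ge r_n$.

*Proof.* By (H), (6) and (7), $\mathbb E_n[\psi v(b)]\lesssim(h+|\delta|)n^{-1/2}$ on $\Theta$. With (4) and (10), this also gives $L(\beta)\lesssim ha$. Both bounds are $\ll|\delta|^2$ when $|\delta|\ge r_n$. It remains to show that $\sum_i\int_0^{v_i(b)}\xi_i\ge cn|\delta|^2$.

Choose a ball in $\mathcal X$, centred at $x_0$, on which $g'(\beta_1'x)\ge c$. The case $g'\le-c$ is symmetric. For a small fixed $r$ and all $b\in\Theta$, this ball contains
$$\{x:|b_1'(x-x_0)|\le r,\ |\tilde x-\tilde x_0|\le r\}.$$
Put $\ell=(h/n)^{1/2}$, and choose at least $r/\ell$ disjoint intervals $I$ of length $\ell$ in $[b_1'x_0-r,\ b_1'x_0+r]$. The sets
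$$B_I^\pm=\{x:\ b_1'x\in I,\ |\tilde x-\tilde x_0|\le r,\ \pm\delta'(\tilde x-\tilde x_0)\ge r|\delta|/2\}$$
have volume $c\ell$, since $x\mapsto(b_1'x,\tilde x)$ has Jacobian one.

If $X_i\in B_I^+$ and $X_l\in B_I^-$, then $U_l-U_i\ge r|\delta|-\ell$, so $q_l-q_i\ge c|\delta|$. By (5), their fitted values differ by $\tilde O(\ell/h)$, and $\ell/h\ll r_n$. Therefore $v_i-v_l\ge4c_1|\delta|$ for a small fixed $c_1>0$. It follows that either $v_i\ge2c_1|\delta|$ at all observations in $B_I^+$, or $v_l\le-2c_1|\delta|$ at all observations in $B_I^-$.

For small enough $c_1$, each event $\{X\in B_I^\pm,\ 0<\pm\epsilon<c_1|\delta|\}$ has probability at least $c\ell|\delta|$. Since $n\ell r_n=a\sqrt n\gg1$, (VC) puts at least $cn\ell|\delta|$ observations in each. For one of the two signs, every such observation has $\int_0^{v_i}\xi_i\ge c_1|\delta|$. Sum over $I$. ∎

By (4) and the chain rule for Lipschitz functions, increments of $L$ along segments are line integrals of
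$$\Psi(b)=\mathbb E_n[\{\xi(v(b))-\psi\}\,\partial v(b)].$$
From now on $W=W(\beta)$, $\Delta=n^{-1/2}+|\delta|$, and
$$Z_n=\mathbb E_n[\psi D-\kappa(U)\,We].$$

**Lemma 6.** Uniformly in $|\delta|\le r_n$, $\Psi(b)=V\delta-Z_n+o_p(\Delta)$.

*Proof.* *The term in $\psi$.* By (6) and Lemma 4, $\partial u(b)-D$ has sup norm $\tilde O(1)$ and $L^1$ norm $\tilde O(h+r_n/h)$. So (H) and (7) give
$$\mathbb E_n[\psi\,\partial v(b)]=\mathbb E_n[\psi D]+o_p(n^{-1/2}).$$

*Linearizing the term in $\xi$.* By (6), $\|\partial v(b)-G\|_\infty\lesssim(a+|\delta|)/h$. By (10), replacing $\partial v(b)$ with $G$ in this term costs $\tilde O((a+|\delta|)^2/h)$, and $(a+|\delta|)^2/h\ll\Delta$. Integrating the same derivative bound gives, in sup norm,
$$v(b)=u(\beta)+G\delta+We+\tilde O((a+|\delta|)^2/h). \tag{11}$$

Cut the range of $U$ into intervals of length $h^{3/2}$. By (5), $We$ varies by $\tilde O(ah^{1/2})$ on each. Let $\mathcal E$ be spanned by the indicators of these intervals, $u(\beta)$, and the coordinates of $G$. This space depends only on the design and has dimension at most $k=Ch^{-3/2}$. By (11), there are $v^\pm\in\mathcal E$ with
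$$v^-\le v(b)\le v^+,\qquad\|v^+-v^-\|_\infty\le n^{-c}\Delta.$$
Apply Lemma 1 at $v^\pm$, taking as weights the positive and negative parts of the coordinates of $G$, rescaled by $\|G\|_\infty\lesssim1$. Monotonicity of $\xi$ and (10) give
$$\mathbb E_n[G\{\xi(v(b))-fv(b)\}]\lesssim n^{-c}\Delta+h(a+|\delta|)+\{k(a+|\delta|)/n\}^{1/2}+k/n\ll\Delta.$$
The last step uses $ka\ll1$ and $(a+|\delta|)/n\le a\Delta^2$.

*Evaluating the linear term.* Substitute (11) in $\mathbb E_n[fGv(b)]$. Lemma 4 gives
$$\mathbb E_n[fGu(\beta)]\lesssim h^2,\qquad\mathbb E_n[fGG']=V+o_p(1),\qquad\mathbb E_n[f(G-D)We]\lesssim ha.$$
Given $U_1,\dots,U_n$, the matrix $W$ is nonrandom and the variables $f_iD_i-\kappa(U_i)$ are independent, centred and bounded. The proof of (7) therefore gives $\mathbb E_n[\{fD-\kappa(U)\}We]=o_p(n^{-1/2})$. Collecting terms proves the lemma. ∎

**Lemma 7.** Under (B1) or (B2),
$$Z_n=\mathbb E_n[\psi\{D-\kappa(U)/\bar f_S\}]+o_p(n^{-1/2}).$$

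*Proof.* Under (B1) there is nothing to prove. Under (B2), Lemma 2 gives
$$\mathbb E_n[\kappa We]=\mathbb E_n[\psi\,M'W'\kappa]+o_p(n^{-1/2}),$$
where $\kappa=(\kappa(U_i))_i$. By conditioning on the design, it suffices to show that $\mathbb E_n|M'W'\kappa-\kappa/\bar f_S|^2\to0$ in probability.

The absolute column sums of $W$ are bounded by Lemma 3. So are those of $M$, each column having at most $Cn_*$ nonzero entries of size $O(1/n_*)$. Thus $M'W'\kappa$ is bounded. It is therefore enough to prove uniform convergence at observations with $X_i^S$ in an arbitrary compact subset of the interior of its support.

Let $\pi_S$ be the density of $X^S$. The functions $\pi$, $\pi_S$, $\kappa$ and $\bar f_S$ are continuous in the interiors of their domains, by dominated convergence on sections of the convex set $\mathcal X$. Both densities are positive there. Bernstein's inequality for kernel averages gives in turn, uniformly on interior compact sets,
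$$\frac{N_i}{nh}=\pi(U_i)+o_p(1),\qquad(W'\kappa)_j=\sum_i\frac{K(z_{ij})\kappa(U_i)}{N_i}=\kappa(U_j)+o_p(1).$$
With $\Gamma=\int K^*\Pi\Pi'$, it likewise gives
$$J_j=(\pi_S\bar f_S)(X_j^S)\,\Gamma+o_p(1),\qquad n_*^{-1}\sum_jK_{ji}^*\Pi_{ji}=\pi_S(X_i^S)\int K^*\Pi+o_p(1).$$
Now $\int K^*\Pi$ is the first column of $\Gamma$, and $M_{ji}=0$ unless $|X_j^S-X_i^S|\le Ch_*$. Hence $(M'W'\kappa)_i=\kappa(U_i)/\bar f_S(X_i^S)+o_p(1)$. ∎

### A.5 Proofs of Theorems 1 and 2 and Propositions 1 and 2

First, $V$ is positive definite. If $y'D=0$ almost surely, then $y'\tilde x$ is almost everywhere a function of $\beta_1'x$ on a ball where $g'\ne0$. Since $(\beta_1'x,\tilde x)$ are coordinates on $\mathbb R^d$, this forces $y=0$.

Let $\hat b=\beta+\hat\delta$ minimize (1) for the fixed set $S$, with $\lambda\to0$. The treatment of the penalty follows Fan and Li (2001); see Wu and Liu (2009) for linear quantile regression.

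*Rate.* For large $n$, on a fixed neighbourhood of $\beta$, the penalty at $b$ minus the penalty at $\beta$ equals $\sum_{j\notin A}p_\lambda(|b_j|)\ge0$. Elsewhere this difference is at least $-C\lambda^2=o(1)$. Lemma 5 therefore gives $|\hat\delta|<r_n$, and then $L(\hat b)\le L(\beta)$. Integrating Lemma 6,
$$L(b)-L(\beta)=\tfrac12\delta'V\delta-Z_n'\delta+o_p(\Delta|\delta|)\qquad(|\delta|\le r_n). \tag{12}$$
Since $Z_n=O_p(n^{-1/2})$ by Lemma 7, we obtain $\hat\delta=O_p(n^{-1/2})$.

*Sparsity.* Suppose also that $\sqrt n\lambda\to\infty$. Set the coordinates of $\hat b$ outside $A$ to zero. By Lemma 6, this changes $L$ by $O_p(n^{-1/2})\sum_{j\notin A}|\hat b_j|$. With probability tending to one, it lowers the penalty by $\lambda\sum_{j\notin A}|\hat b_j|$. Minimality forces this sum to vanish. The coordinates in $A$ are nonzero by consistency.

*Normality.* Let $\delta^*$ be supported on $A$, with $\delta_A^*=V_{11}^{-1}Z_{n,A}$. With probability tending to one, $\hat b$ and $\beta+\delta^*$ have the same penalty. Then (12) gives
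$$0\ge L(\hat b)-L(\beta+\delta^*)=\tfrac12(\hat\delta-\delta^*)'V(\hat\delta-\delta^*)+o_p(n^{-1}).$$
Hence $\hat\delta_A=V_{11}^{-1}Z_{n,A}+o_p(n^{-1/2})$.

Taking $S=\{1,\dots,d\}$ proves Theorem 1. On the event $\hat A=A$, Step 2 is the problem with $S=S_0$. So Lemma 2 proves Proposition 1, and the rate argument proves Proposition 2. The sparsity and normality arguments, Lemma 7 and the central limit theorem prove Theorem 2, since $E(\psi\mid X)=0$ and $E(\psi^2\mid X)=\tau(1-\tau)$. ∎
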